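\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Effective number of random features in the double Vovk-Azoury-Warmuth algorithm and other two-level procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a two-level online regression procedure, such as the VAW$^2$ algorithm of Rokhlin and Gurtovaya, can gain from having many experts. Each of $N$ experts learns separately from $m$ random Fourier features of a common kernel. We show that in the worst case these $Nm$ features are worth, up to absolute constants, $M=N+m\ln N$ features of a single model. The regret with respect to the unit ball of the reproducing kernel Hilbert space is $\Omega(T/M)$ for arbitrary experts, if the meta-algorithm is linear, coordinatewise monotone, or of Vovk-Azoury-Warmuth (VAW) type. This order is attained for randomly ordered data and, as $T\to\infty$, for arbitrary sequences. For randomly ordered data the gain by the factor $\ln N$ is achieved by VAW$^2$ itself, with experts of different sizes and regularization parameters. Convex combinations of VAW experts give no gain.
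\end{abstract}

\section{Introduction}\label{sec:1}
Random Fourier features \cite{RR} reduce learning in a reproducing kernel Hilbert space (RKHS) to a finite dimensional linear problem. In online least squares regression over $T$ rounds, the use of $m$ features adds a term of order $R^2T/m$ to the regret with respect to a ball of radius $R$. Online multi-kernel methods \cite{Shen,RG} run $N$ such models as experts and learn to combine their predictions. This is an online form of stacking \cite{Wolpert}.

Rokhlin and Gurtovaya \cite{RG} use the Vovk-Azoury-Warmuth (VAW) algorithm \cite{Vovk,AW} at both levels. Their VAW$^2$ algorithm costs $O(Nm^2)$ per round for $N\le m$, while VAW on the concatenated features costs $O(N^2m^2)$. Their analysis compares VAW$^2$ with one expert at a time, so the approximation term remains $R^2T/m$ for all $N$. However, neighboring kernels in their dictionary are almost identical, and on their real datasets VAW$^2$ uses negative weights and outperforms convex aggregation. This suggests that the second level can pool the features of different experts.

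We ask how far such pooling can go when all experts have the same kernel. Table~\ref{tab:1} gives the answer. For $N\le m$ the approximation term of \cite{RG} can be improved by a factor of order $\ln N$, and no training rule for the experts does better.

\begin{table}[h]
\centering
\begin{tabular}{l|c|l}
\hline
Procedure & Regret per round & Reference\\ \hline
VAW experts, convex weights & $\Theta(1/m)$ & Theorem \ref{th:2} and (\ref{base})\\
Best two-level procedure & $\Theta\bigl(1/(N+m\ln N)\bigr)$ & Theorems \ref{th:1}, \ref{th:3}, \ref{th:4}\\
VAW on concatenated features & $O\bigl(1/(Nm)\bigr)$ & (\ref{base})\\ \hline
\end{tabular}
\caption{Worst-case regret per round for $R=1$ as $T\to\infty$. In the second row the meta-algorithm is coordinatewise monotone (for instance, linear) or VAW.}
\label{tab:1}
\end{table}

Uniform averages of random feature models are well understood in Gaussian models. Averaging leaves an implicit regularization \cite{Jacot}, and by deterministic equivalents a tuned average does not beat one model of the same total size \cite{Ruben}. These results concern ridge experts with equal weights. Lower bounds based on the rank of the kernel approximation \cite{CMS} involve only the total number $Nm$. The closest lower bound is due to Kearns, Roth and Ryu \cite{KRR}, who show that a shallow network of least squares learners can fail to aggregate its features. There each agent holds one specially constructed feature and follows a prescribed rule. Here all experts sample from the same distribution and may be designed jointly.

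Our lower bound combines an argument of van Trees type \cite{GL} (see \cite{BHO} for its use under communication constraints) with moment matching for Poisson mixtures \cite{WY}. The factor $\ln N$ is analogous to the logarithmic prediction horizon for unseen species \cite{OSW}. Our upper bound uses extrapolation both in the ridge parameter, as in \cite{Bach}, and in the number of features. The second idea was analyzed for sketched ridge regression by Liu and Sch\"afer \cite{LS}, with bias bounds in terms of the ratio of the rank to the sketch size. We prove a bound that is free of the rank and explicit in the order of extrapolation, which here grows as $\ln N$.

Section \ref{sec:2} defines two-level procedures and collects known estimates. Section \ref{sec:3} contains the general lower bound (Theorem \ref{th:1}), the lower bound for convex weights (Theorem \ref{th:2}), and the upper bounds for random and arbitrary orders (Theorems \ref{th:3} and \ref{th:4}). In Section \ref{sec:4} we state what remains open.

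\section{Preliminaries}\label{sec:2}
The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order. Throughout,
\[ N\ge2,\qquad m\ge1,\qquad M=N+m\ln N. \]

Consider a kernel $k(x,x')=\int\cos\ip{\omega}{x-x'}\,\Lambda(d\omega)$, where $\Lambda$ is a probability measure on $\mathbb R^d$. Let $\mathcal H$ be its RKHS, with the norm $\|\cdot\|$. A random feature is $\phi(x;\theta)=\sqrt2\cos(\ip{\omega}{x}+b)$, where $\theta=(\omega,b)$, and $\omega\sim\Lambda$, $b\sim U(0,2\pi)$ are independent. The examples $(x_t,y_t)\in\mathbb R^d\times[-1,1]$ do not depend on the features. The regret of predictions $\wh y_t$ is
\[ \mathcal R_T=\E\Bigl[\sum_{t=1}^T(\wh y_t-y_t)^2-\inf_{\|f\|\le R}\sum_{t=1}^T(f(x_t)-y_t)^2\Bigr]. \]
The expectation is over the features, and over the examples if they are random. A lower bound for random examples implies the same bound for some deterministic sequence.

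Given inputs $v_t\in\mathbb R^n$ and a parameter $\lambda>0$, the VAW algorithm predicts
\[ \wh y_t=\Bigl\langle S_t^{-1}\sum_{s<t}y_sv_s,\,v_t\Bigr\rangle,\qquad S_t=\lambda I+\sum_{s\le t}v_sv_s^\top. \]
Put $\ell_t=\ip{v_t}{S_t^{-1}v_t}\in[0,1)$. If the coordinates of all $v_t$ lie in $[-Z,Z]$, then for every $w\in\mathbb R^n$
\begin{equation}\label{vaw}
\sum_{t=1}^T(\wh y_t-y_t)^2\le\sum_{t=1}^T(\ip{w}{v_t}-y_t)^2+\lambda|w|^2+\sum_{t=1}^T\ell_t,\qquad
\sum_{t=1}^T\ell_t\le n\ln\Bigl(1+\frac{TZ^2}{\lambda}\Bigr),
\end{equation}
see \cite[Sections 11.7, 11.8]{CL}. We need two other forms of the prediction. Let $y=(y_1,\dots,y_t)$, let $K$ be the Gram matrix of $v_1,\dots,v_t$, and put $H=I-(I+K/\lambda)^{-1}$. The matrix inversion lemma gives
\begin{equation}\label{forms}
\wh y_t=(1-\ell_t)\Bigl\langle S_{t-1}^{-1}\sum_{s<t}y_sv_s,\,v_t\Bigr\rangle=(Hy)_t-H_{tt}y_t.
\end{equation}
Thus VAW shrinks the prediction of ridge regression, and $|\wh y_t|\le\sqrt T$.

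Let $\Phi$ be a vector of $n$ independent random features. For $f\in\mathcal H$ there is a random $\wh w$ with $\E|\wh w|^2=\|f\|^2/n$ such that $\ip{\wh w}{\Phi(x)}$ has mean $f(x)$ and variance at most $2\|f\|^2/n$. This is \cite[Lemma 1]{RG}, whose proof works for any $\Lambda$. By (\ref{vaw}), VAW with inputs $\Phi(x_t)$ and $\lambda=T$ satisfies
\begin{equation}\label{base}
\mathcal R_T\le 3R^2T/n+n\ln3.
\end{equation}

A \emph{two-level procedure} consists of the following parts, which may depend on $k$, $R$ and $T$.
\begin{itemize}
\item Expert $j\in\{1,\dots,N\}$ has a vector $\Phi_j$ of $m_j\le m$ random features. All features are independent. Its output $z_{t,j}\in\mathbb R$ is an arbitrary measurable function of the parameters of its features, of $\Phi_j(x_1),\dots,\Phi_j(x_t)$, and of $y_1,\dots,y_{t-1}$.
\item The meta-algorithm predicts $\wh y_t=G_t(z_t)$, where $z_t=(z_{t,j})_{j=1}^N$. The function $G_t$ may depend on the parameters and past values of all features, and on the past labels.
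\end{itemize}
Some restriction on $G_t$ is necessary, since one real number can encode a whole feature vector. We call the meta-algorithm \emph{monotone} if in each coordinate $G_t$ is either everywhere non-decreasing or everywhere non-increasing. This covers all rules $\ip{\alpha_t}{z_t}$ with weights of any size and sign computed from the past, with or without truncation. The VAW meta-algorithm will be treated through (\ref{forms}). By VAW$^2$ we mean the use of VAW at both levels, where expert $j$ has its own $m_j$ and $\lambda_j$.

\section{Main results}\label{sec:3}
For the lower bounds we take the average of one-dimensional Gaussian kernels:
\begin{equation}\label{kernel}
k_d(x,x')=\frac1d\sum_{l=1}^d e^{-(x_l-x_l')^2/2}.
\end{equation}
Each of its random features depends on one uniformly chosen coordinate. The function $g(v)=ve^{-v^2/2}$ has unit norm in the RKHS of the one-dimensional Gaussian kernel. Hence
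\begin{equation}\label{norm}
\Bigl\|\sum_{l=1}^d w_lg(x_l)\Bigr\|^2\le d\sum_{l=1}^d w_l^2.
\end{equation}

In our example the coordinates fall into hidden classes of different sizes, and each class carries one latent variable. The label gives all latent variables the same weight. An expert should therefore give more weight to the members of rare classes, but it has only $m$ draws from which to tell which classes are rare. The first lemma exhibits a function $\psi$ of the class size that has positive mean, and yet is almost centered from the viewpoint of any expert who has seen the class.

\begin{lemma}\label{lem:1}
Let $h\ge4$. Let $s$ have the density $\frac2\pi(1+s^2)^{-2}$ on $\mathbb R$, and given $s$ let $B$ be Poisson with mean $\nu(s)=(1+s^2)/h$. Put
\[ \psi=\psi(s)=(1+s^2)\cos(4s)\Bigl(\frac{\sin s}{s}\Bigr)^3. \]
Then $\E(1+s^2)=2$, $\psi^2\le8$, and
\[ \E\psi=2e^{-4}\sinh^31,\qquad B\,\E(\psi^2\mid B)\le16,\qquad \E\bigl[B\,(\E(\psi\mid B))^2\bigr]\le3e^{-h/8}. \]
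\end{lemma}
\begin{proof}
The first equality is immediate. Since $(1+s^2)(\sin s/s)^2\le2$, we have $\psi^2\le8/(1+s^2)$. The function $\cos(4s)(\sin s/s)^3$ is the average of $\cos((4+u_1+u_2+u_3)s)$ over $u\in[-1,1]^3$. Together with $\int\cos(as)(1+s^2)^{-1}ds=\pi e^{-|a|}$ this gives $\E\psi$.

Put $J_r=\int(1+s^2)^re^{-s^2/h}ds$. Integration by parts yields
\[ \frac2h(J_{r+1}-J_r)=J_r+2r(J_r-J_{r-1}). \]
As $h\ge4$, induction shows that $J_{r+1}\ge2(r+1)J_r$ for $r\ge0$. So for $b\ge3$ we have
\[ b\,\E(\psi^2\mid B=b)\le8bJ_{b-3}/J_{b-2}\le12. \]
For $b\le2$ use $\psi^2\le8$.

Finally, for $b\ge1$,
\[ b\,\E[\psi\mathbf 1_{\{B=b\}}]=\frac{2}{\pi h}\operatorname{Re}\int_{\mathbb R} e^{4\mathrm is}\Bigl(\frac{\sin s}{s}\Bigr)^3e^{-\nu(s)}\frac{\nu(s)^{b-1}}{(b-1)!}\,ds. \]
The integrand is entire and has Gaussian decay in horizontal strips. Move the contour to the line $\operatorname{Im}s=h/4$. On this line
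\[ |e^{4\mathrm is}\sin^3s|\le e^{-h/4},\qquad |\nu(s)|-\operatorname{Re}\nu(s)\le h/8,\qquad \int|s|^{-3}|ds|=32/h^2. \]
Summing the absolute values over $b$, we get $\E[B\,|\E(\psi\mid B)|]\le\frac{64}{\pi h^3}e^{-h/8}\le e^{-h/8}$. It remains to use $|\psi|\le3$.
\end{proof}

The second lemma shows that all monotone functions of one expert's output reveal no more about an unknown direction than a bounded number of linear measurements.

\begin{lemma}\label{lem:2}
Let $\xi\sim\mathcal N(0,I_m)$ be independent of the pair formed by a $\sigma$-algebra $\mathcal V$ and a random vector $u\in\mathbb R^m$. Let $\zeta:\mathbb R^m\to\mathbb R$ be a random function determined by $\mathcal V$. Assume that $\E\ip uv^2\le\kappa$ for all $\mathcal V$-measurable $v$ with $|v|\le1$. Then there is a random variable $\rho$, determined by $u$ and $\mathcal V$, such that $\E\rho^2\le C\kappa$ and
\[ \bigl|\E_\xi[\ip u\xi\,\varphi(\zeta(\xi))]\bigr|\le\rho\sqrt{\Var_\xi\varphi(\zeta(\xi))} \]
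simultaneously for all bounded monotone functions $\varphi$.
\end{lemma}
\begin{proof}
Fix $\zeta$. Splitting atoms by an auxiliary uniform variable, which we include in $\E_\xi$, write $\zeta(\xi)=Q(U)$, where $Q$ is non-decreasing and $U$ is uniform on $(0,1)$. For an interval $J$ put $v(J)=\E_\xi[\xi\mathbf 1_{\{U\in J\}}]$. This vector is $\mathcal V$-measurable. H\"older's inequality, applied in each unit direction, gives $|v(J)|\le3^{1/4}|J|^{3/4}$. Let $J_{r,i}=((i-1)2^{-r},i2^{-r}]$ and
\[ \rho_-=\sum_{r\ge0}\Bigl(\sum_{i=1}^{2^r}\frac{\ip{u}{v(J_{r,i})}^2}{(i2^{-r})^{4/3}}\Bigr)^{1/2}. \]
The inner sum has expectation at most $C\kappa2^{-r/6}$, so $\E\rho_-^2\le C\kappa$ by Minkowski's inequality. Up to a null set, an interval $(0,p)$ is a disjoint union of intervals $J_{r,i}$ with $i2^{-r}\le p$, at most one for each $r$. Hence $|\ip{u}{v((0,p))}|\le\rho_-p^{2/3}$. Define $\rho_+$ symmetrically for the intervals $(1-p,1)$.

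We may assume that $\varphi\circ Q$ is non-decreasing, with mean $0$ and variance $\sigma^2$. For $z>0$ the sets $\{\varphi\circ Q<-z\}$ and $\{\varphi\circ Q>z\}$ are intervals adjacent to $0$ and to $1$, of length at most $\min\{1,\sigma^2/z^2\}$. Writing $\varphi\circ Q$ as the integral over $z$ of the difference of their indicators, we get
\[ \bigl|\E_\xi[\ip u\xi\varphi(\zeta(\xi))]\bigr|\le(\rho_-+\rho_+)\int_0^\infty\min\{1,\sigma^2/z^2\}^{2/3}dz=4(\rho_-+\rho_+)\sigma.\qedhere \]
\end{proof}

\begin{theorem}\label{th:1}
Consider the kernel (\ref{kernel}) with $d\ge CN^2m^2$. For any $R>0$, $T\ge1$ and any two-level procedure with a monotone meta-algorithm there are i.i.d.\ examples such that
\[ \mathcal R_T\ge cT\min\Bigl\{1,\frac{R^2}{N+m\ln N}\Bigr\}. \]
The same holds if the meta-algorithm is VAW with parameter $\lambda$, provided that $|z_{t,j}|\le Z$ and $T\ge CN\ln(1+TZ^2/\lambda)$. For VAW$^2$ one can take $Z=\sqrt T$.
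\end{theorem}
\begin{proof}
\emph{Step 1: the examples.} Let $\delta\in(0,1)$ be an absolute constant to be chosen in Step 3. Put
\[ h=8\ln N,\qquad n=\lceil32M/\delta^2\rceil,\qquad a=\min\{R/\sqrt{32n},\,\delta/40\}. \]
Then $h\ge4$ and $n\ge\max\{N,4mh,\delta^{-2}\}$. Draw $s_1,\dots,s_n$ independently as in Lemma \ref{lem:1}. Given these, assign to each coordinate $l\le d$ an independent class $\iota(l)\in\{1,\dots,n\}$, with probabilities proportional to $\nu(s_i)$. Let $X_t\sim\mathcal N(0,I_n)$ and $\xi_t\sim\mathcal N(0,I_d)$ be independent of each other, over time, and of $(s,\iota)$. Put
\[ x_{t,l}=X_{t,\iota(l)}+\xi_{t,l},\qquad F_t=\frac1{\sqrt n}\sum_{i=1}^n\bar g(X_{t,i}),\qquad y_t=\min\{1,\max\{aF_t,-1\}\}, \]
where $\bar g(v)=\E g(v+\xi_{1,1})=2^{-3/2}ve^{-v^2/4}$. We have $|\bar g|,|\bar g'|\le1$, $\E F_t^2\le1$, $\E F_t^4\le3$, and $\E\bar g'(X_{t,i})=\E X_{t,i}\bar g(X_{t,i})>0$.

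We may assume that all $m_j=m$. With probability at least $1/2$ the $Nm$ features depend on distinct coordinates. Until Step 5 fix features with this property.

\emph{Step 2: what an expert knows.} Fix $t$ and $j$. Let $\iota_1,\dots,\iota_m$ be the classes of the coordinates of expert $j$, and let $\xi^j\in\mathbb R^m$ be the restriction of $\xi_t$ to these coordinates. Let $\mathcal V_j$ be generated by $\iota_1,\dots,\iota_m$, $X_1,\dots,X_t$ and $\xi_1,\dots,\xi_{t-1}$. Then $z_{t,j}=\zeta_j(\xi^j)$, where $\zeta_j$ is determined by $\mathcal V_j$. Put $u_j=(\psi(s_{\iota_l}))_{l=1}^m$. We claim that
\begin{equation}\label{kappa}
\E\ip{u_j}{v}^2\le38\,n/N\quad\text{for all $\mathcal V_j$-measurable $v$ with $|v|\le1$.}
\end{equation}

Given $s$, extend $\iota_1,\dots,\iota_m$ by fresh draws to an infinite i.i.d.\ sequence, and take an independent Poisson variable $Q$ with mean $\sum_i\nu(s_i)\ge n/h\ge4m$. By Chebyshev's inequality $\PP(Q\ge m\mid s)\ge1/2$. Therefore
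\[ \E\ip{u_j}{v}^2\le2\,\E\bigl[\ip{u_j}{v}^2\mathbf 1_{\{Q\ge m\}}\bigr]. \]
Let $B_i$ be the number of occurrences of $i$ among $\iota_1,\dots,\iota_Q$. The likelihood of $(Q,\iota_1,\dots,\iota_Q)$ equals $\frac1{Q!}\prod_ie^{-\nu(s_i)}\nu(s_i)^{B_i}$. Condition on this vector and on all the Gaussian variables. Then the $s_i$ are independent, and $s_i$ has the law of $s$ given $B=B_i$ from Lemma \ref{lem:1}. On $\{Q\ge m\}$ the vector $v$ is now fixed, and
\[ \ip{u_j}{v}=\sum_i V_i\psi(s_i),\qquad V_i=\sum_{l\le m:\,\iota_l=i}v_l,\qquad \sum_{i:\,B_i>0}V_i^2/B_i\le1. \]
By the Cauchy-Schwarz inequality the conditional second moment is at most
\[ \sum_iV_i^2\,\E(\psi^2\mid B=B_i)+\Bigl(\sum_iV_i\,\E(\psi\mid B=B_i)\Bigr)^2\le16+\sum_iB_i\bigl(\E(\psi\mid B=B_i)\bigr)^2. \]
By Lemma \ref{lem:1} its expectation is at most $16+3n/N$. This proves (\ref{kappa}).

\emph{Step 3: monotone rules miss the label.} Let $\mathcal G$ be generated by $s$, $\iota$ and the Gaussian variables of the rounds before $t$. Let $\wh F=G(z_t)$, where $G$ is determined by $\mathcal G$ and is monotone in the sense of Section \ref{sec:2}. Put $\Psi=(\psi(s_i))_{i=1}^n$ and
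\[ W=\arctan\frac{F_t-\wh F}{\delta},\qquad \chi=\frac{\delta^2}{\delta^2+(F_t-\wh F)^2},\qquad D=\frac1{\sqrt n}\sum_i\psi(s_i)\bar g'(X_{t,i}). \]
Given $\mathcal G$, replace $X_t$ by $X_t+\varepsilon\Psi$ and each $\xi^j$ by $\xi^j-\varepsilon u_j$. The observed coordinates of $x_t$ do not change, so neither does $\wh F$. Differentiate the conditional expectation of $W$ at $\varepsilon=0$, once directly and once through the Gaussian density. After averaging over $\mathcal G$ we obtain
\begin{equation}\label{parts}
\delta^{-1}\E[\chi D]=\E[\ip{\Psi}{X_t}W]-\sum_{j=1}^N\E[\ip{u_j}{\xi^j}W].
\end{equation}
The first term on the right is at most $\frac\pi2\sqrt{8n}$.

To bound the sum, condition on $\mathcal G$ and $X_t$. The vectors $\xi^j$ are independent, so $W_j=\E(W\mid\xi^j)$ is a bounded monotone function of $z_{t,j}$. By Bessel's inequality $\sum_j\Var W_j\le\Var W\le\pi^2/4$. Now Lemma \ref{lem:2}, the bound (\ref{kappa}) and the Cauchy-Schwarz inequality show that the absolute value of the sum in (\ref{parts}) is at most $\frac\pi2(\sum_j\E\rho_j^2)^{1/2}\le C\sqrt n$.

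By Lemma \ref{lem:1}, $\E D\ge c\sqrt n$ and $\Var D\le8$. Since $0\le\chi\le1$, we get $c\sqrt n\,\E\chi\le C\delta\sqrt n+\sqrt8$. The constants here do not depend on $\delta$, and $n^{-1/2}\le\delta$. So we can fix $\delta$ such that
\begin{equation}\label{small}
\PP(|\wh F-F_t|\le\delta)\le2\,\E\chi\le C\delta\le1/8.
\end{equation}

\emph{Step 4: the loss of the procedure.} We show that for a uniformly random round $t\le T$,
\begin{equation}\label{miss}
\PP\bigl(|\wh y_t/a-F_t|>\delta/4,\ |F_t|\le4\bigr)\ge11/16.
\end{equation}
We have $\PP(|F_t|>4)\le1/16$. For a monotone meta-algorithm apply (\ref{small}) to $\wh F=\wh y_t/a$. For the VAW meta-algorithm apply it to $\wh F=\wh y_t/(a(1-\ell_t))$, which is linear in $z_t$ by (\ref{forms}). The inequalities $|\wh y_t/a-F_t|\le\delta/4$, $|F_t|\le4$ and $\ell_t\le\delta/16$ together imply $|\wh F-F_t|\le\delta$. By (\ref{vaw}) and the assumption on $T$, we have $\ell_t>\delta/16$ in at most $T/8$ rounds. This gives (\ref{miss}). On the event in (\ref{miss}) we have $y_t=aF_t$, and the loss is at least $a^2\delta^2/16$.

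\emph{Step 5: the comparator.} Let $d_i$ be the size of class $i$, and $\mathcal E=\{\min_id_i\ge d/(32n)\}$. With probability at least $7/8$ we have $\sum_i(1+s_i^2)\le16n$, and then every class has probability at least $1/(16n)$. By Chebyshev's inequality $\PP(\mathcal E)\ge7/8-64n^2/d$. Since $M\le2Nm$, the assumption on $d$ makes this at least $13/16$. Combine this with (\ref{miss}) and average over the features:
\[ \E\Bigl[\mathbf 1_{\mathcal E}\sum_t(\wh y_t-y_t)^2\Bigr]\ge Ta^2\delta^2/64. \]
On $\mathcal E$ put $f(x)=an^{-1/2}\sum_lg(x_l)/d_{\iota(l)}$. By (\ref{norm}), $\|f\|^2\le32a^2n\le R^2$. Given $\iota$ and $X_t$, the variable $f(x_t)$ has mean $aF_t$ and variance at most $32a^2n/d$. Also $(aF_t-y_t)^2\le a^4F_t^4$. Thus
\[ \E[\mathbf 1_{\mathcal E}(f(x_t)-y_t)^2]\le64a^2n/d+6a^4\le a^2\delta^2/128. \]
Hence $\mathcal R_T\ge Ta^2\delta^2/128$ for some fixed assignment $\iota$ in $\mathcal E$. For fixed $\iota$ the examples are i.i.d.
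\end{proof}

In \cite{RG} the measure $\Lambda$ is assumed to have a density. To meet this assumption, multiply $k_d$ by $e^{-\varepsilon^2|x-x'|^2/2}$, which adds $\varepsilon\omega'$ with $\omega'\sim\mathcal N(0,I_d)$ to each frequency. Fix $\iota$, the vectors $\omega'$, and nonzero original frequencies on distinct coordinates. The vectors $X_t$ and the $NmT$ phases $\ip{\omega+\varepsilon\omega'}{x_t}$ are jointly Gaussian. Their law is non-degenerate at $\varepsilon=0$, so it is continuous there in total variation. By dominated convergence the probabilities in Steps 4 and 5 change by $o(1)$, uniformly over procedures. The comparator $f(x)e^{-\varepsilon^2|x|^2/2}$ has norm at most $R$ for the new kernel, and its loss tends to that of $f$. So Theorem \ref{th:1} remains true for small $\varepsilon$, depending on $N,m,d,R,T$.

The next result applies to the VAW-EWA algorithm of \cite{RG} and to other convex combinations. For them additional experts do not help.

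\begin{theorem}\label{th:2}
Consider the kernel (\ref{kernel}) with $d=48m$, and let $R\le1$, $T\ge Cm$. Let the experts be VAW algorithms with arbitrary parameters, possibly truncated to $[-1,1]$. Let $\wh y_t=\ip{\alpha_t}{z_t}$, where $\alpha_t$ is chosen before round $t$ and $\sum_j|\alpha_{t,j}|\le1$. Then there are i.i.d.\ examples such that $\mathcal R_T\ge cR^2T/m$ for every $N$.
\end{theorem}
\begin{proof}
Let $x_t$ be uniform on $\{-1,1\}^d$ and $y_t=f(x_t)$, where $f(x)=\frac Rd\sum_lg(x_l)$. Then $\|f\|\le R$ and $a^2:=\E y_t^2=R^2/(ed)$. On the cube, $f$ and all features are affine functions. For $t>Cd$, with probability at least $1/2$ the empirical second moment matrix of the isotropic sub-Gaussian vectors $(1,x_s)$, $s<t$, lies between $I/2$ and $3I/2$ \cite[Theorem 5.39]{Versh}. Fix such a past, and fix the features.

The empirical norm of a ridge fit does not exceed that of the labels. So its true second moment is at most $3a^2$, and $\E z_{t,j}^2\le3a^2$ by (\ref{forms}). As $z_{t,j}$ depends on at most $m$ coordinates of $x_t$, we get $|\E z_{t,j}y_t|\le\sqrt3\,a^2\sqrt{m/d}=a^2/4$. Hence $\E(\wh y_t-y_t)^2\ge a^2-2\,\E\wh y_ty_t\ge a^2/2$. Sum over $t$, and note that $f$ has zero loss.
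\end{proof}

We now show that the logarithm in Theorem \ref{th:1} is attained. Ridge regression multiplies the label vector by a matrix $(I+\eta\Sigma)^{-1}$ to produce its residual, and $m$ features allow $\eta$ of order $m$. We will see that a signed combination of $q$ such matrices increases $\eta$ by a factor of order $q^2$. Removing the sampling bias to the required accuracy costs a factor $q$, and removing the variance costs $e^{O(q)}$ experts. So $q$ can be of order $\ln N$.

The first step is a rational analogue of the polynomial acceleration of iterative regularization \cite[Chapter 6]{EHN}.

\begin{lemma}\label{lem:3}
Let $\eta>0$, $\eta_i=\eta i^2$ for $i=1,\dots,q$, and $L=\eta q^2(q+1)^2/12$. There are $\beta_i$ with $\sum_i\beta_i=1$ and $\sum_i|\beta_i|\le6^q$ such that
\[ \max\{0,1-3Ls\}\le r(s):=\sum_{i=1}^q\frac{\beta_i}{1+\eta_is}\le\frac1{1+Ls},\qquad s\ge0. \]
\end{lemma}
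\begin{proof}
By scaling assume that $\eta=1$. Put $a=q(q+1)/2$, $\Theta(w)=\sum_{j\le q}\arctan(jw)$, $Q(z)=\prod_{j\le q}(1+jz)$, and
\[ r(w^2)=\frac{\sin^2\Theta(w)}{a^2w^2}=-\frac{(Q(\mathrm iw)-Q(-\mathrm iw))^2}{4a^2w^2\prod_j(1+j^2w^2)}. \]
As a function of $s=w^2$, this is a polynomial of degree less than $q$ divided by $\prod_j(1+j^2s)$, and $r(0)=1$. Its partial fraction coefficients are
\[ \beta_i=\frac{i^2}{a^2}\prod_{j\ne i}\frac{i+j}{i-j},\qquad |\beta_i|=\frac{i^2}{2a^2}\binom{q+i}{i}\binom qi\le2^{q+i}\binom qi. \]
So $\sum_i|\beta_i|\le6^q$. Put $v=aw$. Then $v^2=3Ls$ and $v-v^3/3\le\Theta\le v$. For $v\le\pi/2$ we have $r\le\sin^2v/v^2\le(1+v^2/3)^{-1}$. For $v>\pi/2$ we have $r\le v^{-2}\le(1+v^2/3)^{-1}$. For $v\le1$ we have $\sin\Theta\ge v-v^3/2$, and so $r\ge1-v^2$.
\end{proof}

In the next two lemmas $p$ is a random vector of any finite dimension with $|p|^2\le\tau\le1$. We put $\Sigma=\E pp^\top$ and denote by $\wh\Sigma_n$ the mean of $n$ independent copies of $pp^\top$.

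\begin{lemma}\label{lem:4}
Let $q,u\ge1$ be integers, $\eta>0$ and $\eta\tau/u\le\varepsilon\le1/2$. For $l=0,\dots,q$ put
\[ A=(I+\eta\Sigma)^{-1},\qquad \wh A_l=(I+\eta\wh\Sigma_{(q+l)u})^{-1},\qquad \gamma_l=(-1)^{q-l}\binom ql\frac{(q+l)^q}{q!}. \]
Then $\sum_l\gamma_l=1$, $\sum_l|\gamma_l|\le(4e)^q$, and for all vectors $v,y$
\begin{align}
\E|(\wh A_l-A)y|^2&\le\varepsilon\ip{y}{A(I-A)y},\label{var}\\
\Bigl|\Bigl\langle v,\Bigl(\sum_l\gamma_l\E\wh A_l-A\Bigr)y\Bigr\rangle\Bigr|&\le3(4e)^q(e\varepsilon)^{q/2}\ip{v}{(I-A)v}^{1/2}\ip{y}{A(I-A)y}^{1/2}.\label{bias}
\end{align}
\end{lemma}
\begin{proof}
The sum $\sum_l\gamma_l(q+l)^{-j}$ is the $q$-th difference of $x^{q-j}/q!$. It equals $1$ for $j=0$ and $0$ for $1\le j\le q$. Also $\sum_l|\gamma_l|\le2^q(2q)^q/q!\le(4e)^q$.

Fix $l$ and put $n=(q+l)u$. The bound (\ref{var}) follows from
\[ \wh A_l-A=-\eta\wh A_l(\wh\Sigma_n-\Sigma)A,\qquad \E(\wh\Sigma_n-\Sigma)^2\preceq\tau\Sigma/n,\qquad \eta\Sigma A=I-A. \]
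Put $\Delta=\eta A^{1/2}(\wh\Sigma_n-\Sigma)A^{1/2}$. Then $\wh A_l=A^{1/2}(I+\Delta)^{-1}A^{1/2}$, whence
\begin{equation}\label{exp}
\wh A_l-A=\sum_{j=1}^qA^{1/2}(-\Delta)^jA^{1/2}+(\wh A_l-A)A^{-1/2}(-\Delta)^qA^{1/2}.
\end{equation}
The matrix $\Delta$ is the mean of $n$ independent copies $D_i$ of $D=\eta A^{1/2}(pp^\top-\Sigma)A^{1/2}$. Here $\E D=0$, the operator norm of $D$ is at most $\eta\tau$, and $\E D^2\preceq\eta\tau(I-A)$. Grouping equal indices, we get
\[ \E\Delta^j=n^{-j}\sum_\pi n(n-1)\cdots(n-|\pi|+1)\,D_\pi. \]
The sum is over the partitions $\pi$ of $\{1,\dots,j\}$ without singletons, $|\pi|$ is the number of blocks, and $D_\pi=\E D_{i_1}\cdots D_{i_j}$ for indices with the coincidence pattern $\pi$. Thus $\E\Delta^j$ is a polynomial in $1/n$ of degree less than $j$ without a constant term. The weights $\gamma_l$ therefore cancel the expectation of the sum in (\ref{exp}). It remains to bound the last term there.

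For a partition $\pi$ of $\{1,\dots,2q\}$ without singletons and a vector $w$ we have
\[ |\ip{w}{D_\pi w}|\le(\eta\tau)^{2q-|\pi|}\ip{w}{(I-A)w} \]
(compare \cite{Buch} for pair partitions). Indeed, apply the factors to $w$ from right to left, integrate out each $D_i$ just after its last occurrence, and follow the $L^2$ norm of the resulting random vector. At its first occurrence $D_i$ is independent of this vector, and multiplies the norm by at most $\sqrt{\eta\tau}$. The last occurrence, together with the integration, is the adjoint of such an operation and obeys the same bound. Any other occurrence gives at most $\eta\tau$. Each of the two factors adjacent to $w$ contributes $\ip{w}{\E D^2w}^{1/2}$ in place of $\sqrt{\eta\tau}\,|w|$. This proves the inequality.

There are at most $b^{2q}/b!\le e^qq^{2q-b}$ partitions into $b\le q$ blocks, and $q\eta\tau/n\le\varepsilon$. Hence
\begin{equation}\label{mom}
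\E|\Delta^qw|^2\le e^q\sum_{b=1}^q\varepsilon^{2q-b}\ip{w}{(I-A)w}\le2(e\varepsilon)^q\ip{w}{(I-A)w}.
\end{equation}
Mourtada and Rosasco \cite[Lemma 3]{MR} proved that $\eta\,\E\wh A_l\Sigma\wh A_l\preceq(1+\eta\tau/n)^2(I-A)$. Moreover $\wh A_l^2\preceq\wh A_l$, and $\E\wh A_l\succeq A$ by the operator convexity of the inverse. So
\[ \E(\wh A_l-A)A^{-1}(\wh A_l-A)=A-2\,\E\wh A_l+\E\wh A_l^2+\eta\,\E\wh A_l\Sigma\wh A_l\preceq4(I-A). \]
Apply the Cauchy-Schwarz inequality to the last term of (\ref{exp}), using this bound and (\ref{mom}) with $w=A^{1/2}y$. Summation with the weights $|\gamma_l|$ gives (\ref{bias}).
\end{proof}

\begin{lemma}\label{lem:5}
Let $m\ge\ln N\ge40$. There are integers $m_j\le m$ and numbers $\eta^{(j)}>0$, $\alpha_j$, $j=1,\dots,N$, and $L$, depending only on $N$ and $m$, such that
\[ cm\ln N\le L\le m\ln N,\qquad \eta^{(j)}\le3L,\qquad \sum_j\alpha_j=1,\qquad |\alpha|\le1, \]
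and the following holds. Let the matrices $\wh A^{(j)}=(I+\eta^{(j)}\wh\Sigma_{m_j})^{-1}$ be independent. Put $\wh A=\sum_j\alpha_j\wh A^{(j)}$ and $P=(I+L\Sigma)^{-1}$. Then for every vector $y$
\begin{align}
\E|\wh Ay|^2&\le|Py|^2+\frac\tau8\ip{y}{P(I-P)y}\le\ip{y}{Py},\label{main}\\
|\ip{y}{(I-\E\wh A)y}|&\le4L\ip{y}{\Sigma y}.\label{diag}
\end{align}
\end{lemma}
\begin{proof}
Put $q=\lfloor(\ln N)/20\rfloor\ge2$, $u=\lfloor m/(2q)\rfloor\ge m/(4q)$ and $J=\lfloor N/(q(q+1))\rfloor\ge e^{18q}$. Let $\varepsilon_0\le1/2$ be a small absolute constant, and apply Lemma \ref{lem:3} with $\eta=\varepsilon_0u/q^2$. Then $L=\varepsilon_0u(q+1)^2/12$ has the required order, $\eta_i\le\varepsilon_0u$, and $q^{-4}\le\eta_i/L\le3$.

For each pair $(i,l)$ with $1\le i\le q$, $0\le l\le q$ take $J$ indices $j$ and put
\[ m_j=(q+l)u,\qquad \eta^{(j)}=\eta_i,\qquad \alpha_j=\beta_i\gamma_l/J. \]
The remaining indices get any of these parameters and zero weight. Then $\sum_j\alpha_j=1$ and $|\alpha|^2\le(24e)^{2q}/J\le e^{-9q}$.

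For $A=(I+\eta_i\Sigma)^{-1}$ the bounds on $\eta_i/L$ give $I-A\preceq q^4(I-P)$ and $A(I-A)\preceq q^4P(I-P)$. Put $V=\ip{y}{P(I-P)y}$ and $\Gamma=\E\wh A-r(\Sigma)$. By (\ref{bias}) with $\varepsilon=\varepsilon_0\tau$,
\[ |\ip{v}{\Gamma y}|\le3q^4(24e)^q(e\varepsilon_0\tau)^{q/2}\ip{v}{(I-P)v}^{1/2}V^{1/2}\le\frac{\tau}{32}\ip{v}{(I-P)v}^{1/2}V^{1/2}. \]
We fix $\varepsilon_0$ so that the last inequality holds for all $q\ge2$. Use it with $v=r(\Sigma)y$ and with $v=\Gamma y$. Since $0\le r(s)\le(1+Ls)^{-1}$, we get
\[ |\E\wh Ay|^2=|r(\Sigma)y|^2+2\ip{r(\Sigma)y}{\Gamma y}+|\Gamma y|^2\le|Py|^2+\frac{3\tau}{32}V. \]
By independence and (\ref{var}), $\E|\wh Ay-\E\wh Ay|^2\le|\alpha|^2\varepsilon_0\tau q^4V\le\tau V/32$. This proves (\ref{main}). To get (\ref{diag}), take $v=y$ and use $I-P\preceq L\Sigma$ and $0\preceq I-r(\Sigma)\preceq3L\Sigma$.
\end{proof}

The weights $\alpha_j$ have alternating signs. The VAW meta-algorithm does not need to know them, since it competes with all linear combinations.

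\begin{theorem}\label{th:3}
Let $m\ge\ln N$. There are $m_j\le m$ and $\lambda_j>0$, depending only on $N,m,T$, such that VAW$^2$ with these experts and with $\lambda=1$ at the second level satisfies
\[ \mathcal R_T\le C\Bigl(\frac{R^2T}{m\ln N}+m\ln N+N\ln(2T)\Bigr) \]
for every kernel, every $R$, and any $T$ examples presented in uniformly random order. In particular, the bound holds for i.i.d.\ examples.
\end{theorem}
\begin{proof}
By (\ref{vaw}) with $Z=\sqrt T$, the loss of VAW$^2$ exceeds that of any fixed combination $\ip{\alpha}{z_t}$, $|\alpha|\le1$, by at most $1+N\ln(1+T^2)$. If $\ln N<40$, take $m_j=m$, $\lambda_j=T$, $\alpha=(1,0,\dots,0)$ and use (\ref{base}). Otherwise take the parameters from Lemma \ref{lem:5} and put
\[ \lambda_j=2Tm_j/\eta^{(j)},\qquad \mu=2T/L. \]
We may assume that $L\le T$, since otherwise it suffices to compare with the zero combination.

Fix the first $t$ examples. Put $y=(y_s)_{s\le t}$ and $p=(\phi(x_s;\theta))_{s\le t}/\sqrt{2T}$. Then $\tau=t/T$ and $\Sigma=K_t/(2T)$, where $K_t$ is the kernel matrix. The matrix $H$ of expert $j$ in (\ref{forms}) equals $I-\wh A^{(j)}$. Hence
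\begin{equation}\label{res}
y_t-\ip{\alpha}{z_t}=(\wh Ay)_t+(I-\wh A)_{tt}\,y_t.
\end{equation}
By (\ref{diag}), $|\E(I-\wh A)_{tt}|\le2L/T$. The variables $(I-\wh A^{(j)})_{tt}$ are independent and lie in $[0,3L/T]$. So $\E(I-\wh A)_{tt}^2\le16L^2/T^2$.

Let $f_t$ minimize $\sum_{s\le t}(f(x_s)-y_s)^2+\mu\|f\|^2$ over $\mathcal H$, and denote the minimum by $\mathcal L_t(\mu)$. As $P=(I+K_t/\mu)^{-1}$, the usual formulas for kernel ridge regression read
\begin{equation}\label{krr}
(Py)_s=y_s-f_t(x_s),\qquad \ip{y}{P(I-P)y}=\mu\|f_t\|^2,\qquad \ip{y}{Py}=\mathcal L_t(\mu).
\end{equation}
Now average over the order. By exchangeability $\E(\wh Ay)_t^2=\E|\wh Ay|^2/t$, which is at most $1$ by (\ref{main}). Likewise $\E(Py)_t^2=\E|Py|^2/t$. So (\ref{main}), (\ref{res}) and the Cauchy-Schwarz inequality give
\begin{equation}\label{round}
\E(y_t-\ip{\alpha}{z_t})^2\le\E(y_t-f_t(x_t))^2+\frac{\mu}{8T}\E\|f_t\|^2+\frac{24L}{T}.
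\end{equation}
The first terms on the right sum to at most $\mathcal L_T(\mu)$, because $\mathcal L_t(\mu)\ge\mathcal L_{t-1}(\mu)+(y_t-f_t(x_t))^2$.

To bound the second terms put $g_s=(y_s-f_T(x_s))k(x_s,\cdot)$. The function $f_T$ does not depend on the order, $\sum_{s\le T}g_s=\mu f_T$, and $\sum_{s\le T}\|g_s\|^2\le T$. The $t$-th objective is $2\mu$-strongly convex, and its gradient at $f_T$ is $2\sum_{s>t}g_s$. The last sum is taken over a uniformly random subset of a fixed size. Therefore
\[ \mu^2\E\|f_t-f_T\|^2\le\E\Bigl\|\sum_{s>t}g_s\Bigr\|^2\le\Bigl\|\sum_{s\le T}g_s\Bigr\|^2+\sum_{s\le T}\|g_s\|^2\le\mu^2\|f_T\|^2+T, \]
and $\mu\,\E\|f_t\|^2\le4\mu\|f_T\|^2+L$. Summing (\ref{round}), we get
\[ \E\sum_{t=1}^T(y_t-\ip{\alpha}{z_t})^2\le\mathcal L_T(\mu)+\frac\mu2\|f_T\|^2+25L\le\mathcal L_T(2\mu)+25L. \]
The last step follows from (\ref{krr}) and the inequality $\frac1{1+s}+\frac{s}{2(1+s)^2}\le\frac1{1+s/2}$ for $s\ge0$. Finally, $\mathcal L_T(2\mu)\le\sum_t(f(x_t)-y_t)^2+4R^2T/L$ whenever $\|f\|\le R$.
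\end{proof}

If $N\ge m\ln N$, which is always the case for $m<\ln N$, let each expert report the value of one feature and apply (\ref{base}) with $n=N$ at the second level. Together with Theorem \ref{th:3} this gives, for all $N$, $m$ and randomly ordered examples,
\[ \mathcal R_T\le C\bigl(R^2T/M+M+N\ln(2T)\bigr). \]
For $R=1$ this matches Theorem \ref{th:1} as soon as $T\ge CM(M+N\ln(2T))$.

Two consequences concern the resources of VAW$^2$ for $R=1$ and large $T$. First, if $N\le\sqrt T/\ln T$, then $m$ of order $\sqrt T/\ln N$ is necessary and sufficient for regret $O(\sqrt T)$ in random order. Second, the implementation in \cite{RG} costs $\Theta(Nm^2+N^2)$ per round, and $Nm^2+N^2\ge M^2/2$. By Theorem \ref{th:1}, every choice of $N$ and $m$ that keeps the regret $O(\sqrt T\ln T)$ for all kernels costs $\Omega(T/\ln^2T)$ per round.

It remains to remove the assumption on the order. For long horizons this is possible if the experts are trained on blocks of past rounds at many time scales. This device is borrowed from \cite{Drucker,FGMS}.

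\begin{theorem}\label{th:4}
For any $N$ and $m$ there is a two-level procedure with a linear or VAW meta-algorithm such that
\[ \mathcal R_T\le\frac{CR^2T}{N+m\ln N}+o(T),\qquad T\to\infty, \]
uniformly over all kernels, all $R$ and all sequences of examples.
\end{theorem}
\begin{proof}
If $N\ge m\ln N$ or $\ln N<40$, use (\ref{base}) with $n=N$ or $n=m$, whichever is larger. Otherwise Lemma \ref{lem:5} applies and $L\ge cM$. For a block $W$ of rounds denote by $\mathcal L_W$ the mean squared loss on $W$, and put
\[ w_{j,W}=\operatorname*{argmin}_w\Bigl\{\mathcal L_W(\ip{w}{\Phi_j})+\frac{2m_j}{\eta^{(j)}}|w|^2\Bigr\},\qquad f_W=\sum_j\alpha_j\ip{w_{j,W}}{\Phi_j}. \]
Apply (\ref{main}) with $p=(\phi(x_s;\theta))_{s\in W}/\sqrt{2|W|}$ and $\tau=1$. The residual vector of $f_W$ is $\wh Ay$, so, as in (\ref{krr}),
\begin{equation}\label{block}
\E\mathcal L_W(f_W)\le\mathcal L_W(f)+2R^2/L,\qquad \|f\|\le R.
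\end{equation}

Let $n$ be the largest integer with $n^{n+1}\le T$. Predict zero in fewer than $n^n\le T/n$ final rounds, so that the number of the other rounds is a multiple of $n^n$. For each level $r=0,\dots,n$ split these other rounds into consecutive blocks of length $n^r$. Let $W^-$ be the block preceding $W$ on its level, and let $W^+$ be the block of the next level containing $W$. In round $t$ expert $j$ reports the average of $\ip{w_{j,W^-}}{\Phi_j(x_t)}$ over the $n$ blocks $W\ni t$ of levels $0,\dots,n-1$. If $W^-$ does not exist, the corresponding term is zero. The meta-algorithm uses the fixed weights $\alpha$.

Below $C'$ depends only on $N$ and $m$, and sums over $W$ run over the levels $0,\dots,n-1$. Put $v_t=(\Phi_1(x_t),\dots,\Phi_N(x_t),y_t)$ and let $\sigma_W$ be the mean of $v_tv_t^\top$ over $W$. Since $|w_{j,W}|^2\le\eta^{(j)}/(2m_j)$, all losses are at most $C'$, and
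\[ \mathcal L_W(f_{W^-})\le\mathcal L_{W^-}(f_{W^-})+C'|\sigma_W-\sigma_{W^-}|, \]
where $|\cdot|$ is the Frobenius norm. Averaging over nested partitions gives nested orthogonal projections, so
\[ \sum_W|W|\,|\sigma_W-\sigma_{W^+}|^2\le\sum_t|v_t|^4\le C'T. \]
On each level $W^-\subset W^+$ for all but a fraction $1/n$ of the blocks. By the convexity of the loss, the triangle inequality and the Cauchy-Schwarz inequality,
\[ \sum_{t=1}^T(\wh y_t-y_t)^2\le\frac1n\sum_W|W|\,\mathcal L_W(f_W)+\frac{C'T}{\sqrt n}. \]
Take expectations and use (\ref{block}). Since $n\to\infty$, the assertion follows.
\end{proof}

\section{Conclusion}\label{sec:4}
In the worst case, $N$ separately trained experts with $m$ random features each are worth $\Theta(N+m\ln N)$ features. For $N\le m$ linear aggregation of VAW experts improves on convex aggregation by a factor of order $\ln N$. Apart from this factor, the computation saved by the two-level scheme relative to concatenation is paid for in full by the approximation error.

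Our constants are large, so the results describe orders of growth and do not quantify the gain observed in \cite{RG} for $N=76$. The $o(T)$ term in Theorem \ref{th:4} decays very slowly relative to $T$. We do not know whether the factor $\ln N$ can be gained on arbitrary sequences when $T$ is polynomial in $M$. It also remains to find the exact order for the isotropic Gaussian and Laplacian kernels, and for experts that share some of their features.

\end{document}
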